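# When Can Payoff Shocks Replace Common Randomness? Harsanyi Purification for Team against Team Games under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study static games between two exchangeable teams with finite action sets, Lipschitz costs, and finitely or infinitely many decision makers. Each team's cost is perturbed by a Gaussian shock of size $\epsilon$, which its members observe with independent Gaussian noise of relative size $\sigma$. We ask whether the shock can replace the common randomness of a mixed equilibrium as $\epsilon,\sigma\to0$, as Harsanyi's purification theorem suggests. Suppose that, in the limit, a mixing team has finitely many best responses and uses all of them, up to relabeling its members. We show that there is then a sharp positive threshold for $\epsilon/\sigma$. Below it, the team asymptotically ignores the shock and needs common randomness. Above it, the team responds to the shock. If the team mixes between two mean actions, or plays a bimatrix game with a quadratic miscoordination cost, the influence of common randomness on its mean action vanishes at this same threshold. For two actions and costs concave in the team's own mean action, a regular mixed equilibrium is purified exactly, by identical deterministic policies, once both teams are above their thresholds and the noise is small. These thresholds are nondecreasing in the team size, and in an example small teams can do without common randomness while large ones cannot.

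## 1. Introduction.

A team is a group of decision makers (DMs) who share a cost but not their information. When teams play against each other, a Nash equilibrium (NE) may require the DMs of a team to randomize jointly [1, 2]. Sanjari, Saldi and Yüksel [3] establish the existence of exchangeable equilibria with such common randomness. They regard an external random device as a restrictive requirement, and propose that it becomes unnecessary in the mean-field limit. This does not hold for all costs. Guan, Afshari and Tsiotras [4] give a finite-state mean-field team game without an equilibrium, and Example 1 below is a static game in the setting of [3] that needs common randomness at every team size $N\ge2$.

For a single player, Harsanyi [5] gave the classical way of removing a random device. Under small private payoff shocks, a regular mixed equilibrium is the limit of pure equilibria, in which the shock does the mixing. The model of [3] has a natural candidate for such a shock: the cost-relevant random variable of which each DM holds a noisy observation. In this paper we ask whether a team can use this variable in place of a common coin.

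A team faces a difficulty that a single player does not. Near the boundary between two decisions its DMs disagree. Disagreement occupies a strip of width $\sigma$, and so costs order $\sigma$ per unit of boundary area. By Gaussian integration by parts, the gain from following a shock of size $\epsilon$ is also a boundary integral, of order $\epsilon$. A coin produces neither term. The outcome therefore depends on $\epsilon/\sigma$, however small both parameters are.

The closest earlier work is on global games, where selfish players receive noisy signals of a common shock [6]. Their relation to purification is discussed in [6, 7]. The same ratio governs uniqueness of equilibrium there [8, 9]. For two actions, an infinite team and a quadratic cost, our threshold agrees with the small-noise form of that uniqueness condition. Those results concern deviations by one individual. Here a whole team may deviate, including to policies that ignore the signals, and the issue is whether an equilibrium without common randomness exists. To our knowledge this question has not been studied.

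Our analysis borrows the surface tension viewpoint of the theory of phase transitions [10, 11, 12] and the paired calibration argument of Lawlor and Morgan [13]. For two actions we also use Borell's noise stability theorem [14] and a lattice argument of Topkis [15].

### 1.1 Contributions.

1. For Lipschitz costs and any team size, under a nondegeneracy assumption on the limiting equilibrium, Theorem 1 identifies the exact ratio $\epsilon/\sigma$ at which a team starts to follow its shock. Below this ratio common randomness is necessary. Above it, we bound the remaining influence of common randomness on the mean action. The bound is zero when the team mixes between two mean actions, and for bimatrix games with a quadratic miscoordination cost (Corollary 1).

2. For two actions and concave costs, Theorem 2 purifies a regular mixed equilibrium exactly, above an explicit threshold and for small noise. The threshold is sharp and nondecreasing in the team size. Corollary 2 exhibits a critical team size.

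3. For infinite teams and one particular miscoordination cost, Theorem 3 solves every bimatrix game at every noise level, for $\epsilon\neq\beta\sigma$, where $\beta$ is the weight of that cost. If $\epsilon>\beta\sigma$, a team acts like a single Harsanyi player with a smaller shock. If $\epsilon<\beta\sigma$, it ignores its observations.

## 2. Problem formulation.

### 2.1 The perturbed game.

Team $i\in\{1,2\}$ has $N_i\in\mathbb N\cup\{\infty\}$ DMs. Their action set $\mathbb U^i\subset\mathbb R^{d_i}$ is finite and affinely independent. We identify a point of the convex hull $X^i$ with the distribution on $\mathbb U^i$ having that mean. The team's mean action $\bar u^i\in X^i$ thus encodes its empirical measure.

DM $k$ of team $i$ observes
$$y^i_k=\theta^i+\sigma z^i_k,\qquad \sigma>0,$$
where all $\theta^i,z^i_k$ are independent standard Gaussian vectors in $\mathbb R^{d_i}$. Team $i$ pays
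$$c^i(\bar u^i,\bar u^{-i})-\epsilon\langle\theta^i,\bar u^i\rangle,\qquad\epsilon\ge0 .$$
Except in Section 4.2, $c^i$ is Lipschitz. For finite teams, $c^i$ can be any function of the actions that is separately exchangeable in the two teams.

We drop the index $i$ when possible. We write $\varphi_d$ for the standard Gaussian density on $\mathbb R^d$, $\varphi=\varphi_1$, and $\Phi$ for the distribution function of $\varphi$.

### 2.2 Randomized policies.

Let $K=X^N$ if $N<\infty$, and $K=X$ if $N=\infty$. Let $B:K\to X$ average the $N$ components; for $N=\infty$ it is the identity.

A *policy* is a measurable map $\gamma:\mathbb R^d\to K$. In a finite team, DM $k$ draws its action independently from $\gamma_k(y_k)$. In an infinite team all DMs use $\gamma$. Define the *state* and the conditional mean action by
$$m_\gamma(\theta)=\int\gamma(\theta+\sigma z)\varphi_d(z)\,dz\in K,\qquad b_\gamma=Bm_\gamma .$$
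Symmetry is no restriction on the deviations of an infinite team. Given $\theta$, the mean action of $N$ DMs using $\gamma_1,\dots,\gamma_N$ is within $O(N^{-1/2})$ in $L^2$ of the state of their average policy.

Let $C^i(x^i,x^{-i})$ be the expected value of $c^i$ when the DMs of a finite team draw independently from the components of its state, and an infinite team's mean action equals its state.

A *randomized policy* $P^i$ is a probability measure on policies, and the draw from $P^i$ is the team's common randomness. The expected costs are
$$J^i(P^1,P^2)=\mathbb E\big[C^i(m_{\gamma^i}(\theta^i),m_{\gamma^{-i}}(\theta^{-i}))-\epsilon\langle\theta^i,b_{\gamma^i}(\theta^i)\rangle\big],$$
with $\gamma^i\sim P^i$ drawn independently. We call $P^i$ *independently randomized* if it is a point mass; private randomization is already contained in $\gamma$.

A $\delta$-NE is a pair from which neither team can gain more than $\delta$, and an NE is a $0$-NE. Policies form a compact metrizable set in the weak* topology, and weak* convergence implies pointwise convergence of states. Hence an NE exists by Glicksberg's theorem [16].

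### 2.3 The unperturbed game.

In the *unperturbed game*, team $i$ chooses a law $\mu^i$ on $K^i$ and pays $\int C^i\,d\mu^i d\mu^{-i}$. The *state law* of $P^i$ is the law of $m_\gamma(\theta)$. As $\epsilon,\delta\to0$, every weak limit of state laws of $\delta$-NE is an NE of the unperturbed game, because constant policies are available as deviations.

**Example 1.** Let $\mathbb U^i=\{0,1\}$ and $\beta>0$. With $x$ the team's own mean action, put
$$c^1(x,x')=x(1-x')+x'(1-x)+\beta x(1-x),$$
$$c^2(x,x')=xx'+(1-x)(1-x')+\beta x(1-x).$$
For $2\le N_i\le\infty$, strict concavity makes every best response in the unperturbed game unanimous. The game reduces to matching pennies, and in its unique NE each team follows a fair common coin.

In particular, Theorem 3 of [3] (October 2022 version) needs a further hypothesis. The fixed point constructed there holds a team's own mean field fixed while the team optimizes.

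### 2.4 Problems studied.

(i) *When does a team follow its shock, and when does it need common randomness?* We address this in Theorem 1.

(ii) *When does an exact NE exist without common randomness, and how does this depend on the team size?* We address this for two classes of games in Theorems 2 and 3.

## 3. A threshold for general exchangeable games.

### 3.1 Surface tension.

Fix an NE $(\mu^1,\mu^2)$ of the unperturbed game and a team $i$. Put
$$G(x)=\int C^i(x,x')\,\mu^{-i}(dx'),\qquad W=G-\min G,\qquad S=\{W=0\}.$$
Let $p$ be the law of $Bx$ under $\mu^i$.

**Assumption 1.** The set $S$ is finite, $B(S)$ has at least two points, and $p(a)>0$ for every $a\in B(S)$.

For finite $N$, the function $G$ is affine in each component. A finite $S$ therefore consists of pure action profiles, and two profiles with the same mean are permutations of each other. Assumption 1 fails for $N=1$, which is Harsanyi's case.

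For distinct $s,s'\in S$, define the *surface tension*
$$\tau(s,s')=\inf\Big\{\int_{\mathbb R}W\big((\varphi*g)(t)\big)dt\ :\ g:\mathbb R\to K,\ \ (\varphi*g)(-\infty)=s,\ \ (\varphi*g)(+\infty)=s'\Big\}.$$
This is the optimal cost of a one-dimensional team problem: switch from $s$ to $s'$ using observations with unit noise.

**Lemma 1.** *Under Assumption 1, $0<\tau(s,s')=\tau(s',s)<\infty$. The infimum is unchanged if $g$ must equal $s$ on $(-\infty,-R)$ and $s'$ on $(R,\infty)$ for some $R$.*

Define
$$\kappa_-=\min_{s,s'\in S:\,Bs\ne Bs'}\frac{\tau(s,s')}{|Bs-Bs'|},\qquad \kappa_+=\min_{S_0}\ \max_{s\ne s'\in S_0}\frac{\tau(s,s')}{|Bs-Bs'|},$$
where $S_0$ ranges over the subsets of $S$ that $B$ maps bijectively onto $B(S)$. Then $0<\kappa_-\le\kappa_+<\infty$, and $\kappa_-=\kappa_+$ if $B(S)$ has two points.

Finally, let
$$b^*(\theta)=\arg\max_{a\in B(S)}\{\langle\theta,a\rangle+h_a\},$$
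with $h$ chosen so that $b^*(\theta)$ has law $p$. Such an $h$ is obtained by minimizing the convex function $\mathbb E\max_a\{\langle\theta,a\rangle+h_a\}-\sum_a p(a)h_a$. The map $b^*$ is the rule by which a single player would purify $p$.

### 3.2 The threshold theorem.

The proof of the following theorem is in Appendix 6.3.

**Theorem 1.** *Let $\epsilon_n,\sigma_n\to0$ with $\epsilon_n/\sigma_n\to\kappa\in[0,\infty]$. Let $(P^1_n,P^2_n)$ be $o(\sigma_n)$-NE whose state laws converge weakly to $(\mu^1,\mu^2)$, and let team $i$ satisfy Assumption 1. Draw $\gamma\sim P_n^i$ and put $b_n=b_\gamma(\theta)$.*

*(i) If $\kappa<\kappa_-$, then $\mathbb E\big|b_n-\mathbb E[b_n\mid\gamma]\big|^2\to0$. In particular, $P_n^i$ is not independently randomized for large $n$.*

*(ii) If $\kappa>\kappa_-$, then $\liminf\mathbb E\big|b_n-\mathbb E[b_n\mid\gamma]\big|^2>0$. Moreover, for a constant $M$ depending only on $p$,*
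$$\limsup\mathbb E|b_n-b^*(\theta)|^2\le M\sqrt{\frac{\kappa_+-\kappa_-}{\kappa-\kappa_-}} .$$
*In particular, $b_n-b^*(\theta)\to0$ in $L^2$ if $\kappa_+=\kappa_-$ or $\kappa=\infty$.*

When $\kappa_+=\kappa_-$, the transition is all or nothing. Below the threshold, the common randomness asymptotically determines the mean action and the shock plays no role. Above it, the roles are reversed. If the unperturbed game has a unique NE, convergence of the state laws is automatic.

The proof compares two boundary integrals. We show that any policy pays, up to $o(\sigma)$, at least $\sigma\kappa_-$ times its correlation with the shock. A policy following the polyhedral partition of $b^*$ pays at most $\sigma\kappa_+$ times that correlation, to the same accuracy.

In the next family the threshold does not depend on the underlying matrices.

**Corollary 1.** *Let $\mathbb U^i$ be the standard basis of $\mathbb R^{d_i}$, let $2\le N_i\le\infty$ and $\beta>0$, and let*
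$$c^i(x,x')=\langle x,A^ix'\rangle+\tfrac\beta2(1-|x|^2).$$
*The NE of the unperturbed game are the NE of the bimatrix game $(A^1,A^2)$, played unanimously. If team $i$ mixes and uses all its pure best responses, then Assumption 1 holds and*
$$\kappa_-=\kappa_+=\frac{\beta}{\sqrt{2\pi}}\Big(1-\frac1{N_i}\Big).$$

## 4. Exact purification.

### 4.1 Games with two actions.

**Assumption 2.** For $i=1,2$, $\mathbb U^i=\{0,1\}$, the function $c^i(\cdot,x')$ is concave, and $v^i(x')=c^i(1,x')-c^i(0,x')$ satisfies $v^i(0)v^i(1)<0$.

The $2\times2$ game between unanimous teams then has a unique completely mixed NE, which is regular. Let $p^i$ be the probability that team $i$ plays $1$ in it. By concavity, it defines an NE $\mu$ of the unperturbed game. Put
$$w^i(x)=(1-p^{-i})\big[c^i(x,0)-c^i(0,0)\big]+p^{-i}\big[c^i(x,1)-c^i(0,1)\big].$$
This function is concave and vanishes at $0$ and $1$. For any such Lipschitz function $w$, define
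$$w_N(x)=\mathbb E\,w\big(\mathrm{Bin}(N,x)/N\big),\qquad w_\infty=w,\qquad T(w)=\int_{\mathbb R}w(\Phi(t))\,dt .$$
Set $\tau^i_N=T(w^i_N)$. The following theorem is proved in Appendix 6.4.

**Theorem 2.** *Let Assumption 2 hold, fix $\kappa>0$, and let $\epsilon=\kappa\sigma$.*

*(i) Suppose $\kappa>\tau^i_{N_i}$ for both teams. For all small $\sigma$ there is an NE in which every DM of team $i$ plays $\mathbf 1\{y^i_k>t^i_\sigma\}$, where $\Phi(-t^i_\sigma)=p^i+O(\sigma)$. Each team's policy is its unique best response. If $\kappa>\max_i\tau^i_\infty$, the bound on $\sigma$ can be chosen independently of $N_1,N_2$.*

*(ii) Suppose $\kappa<\tau^i_{N_i}$ for some $i$. There is a weak neighborhood of $\mu$ such that, for all small $\sigma$, team $i$ is not independently randomized in any NE with state laws in that neighborhood.*

*(iii) $0=\tau^i_1\le\tau^i_2\le\cdots$, and $\tau_N^i\to\tau^i_\infty$.*

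Part (i) gives symmetric equilibria without common randomness, as sought in [3]. They are deterministic, and they are exact at finite team sizes. Part (iii) shows that enlarging a team never lowers the threshold.

**Corollary 2.** *In Example 1, let $N_1=N_2=N$, $\epsilon=\kappa\sigma$ and $0<\kappa<\beta/\sqrt\pi$. Put $N_c=(1-\kappa\sqrt\pi/\beta)^{-1}$. For fixed $N$ and all small $\sigma$, an independently randomized NE exists if $N<N_c$, and none exists if $N_c<N\le\infty$.*

### 4.2 A solvable mean-field game.

Let $N_1=N_2=\infty$, and let $\mathbb U^i$ be the standard basis. For a standard Gaussian vector $z$, define
$$H(x)=\max\big\{\mathbb E\langle z,g(z)\rangle:\ g:\mathbb R^d\to X,\ \mathbb E g(z)=x\big\}.$$
This is a continuous concave function, zero at the vertices of $X$ and positive elsewhere. Like entropy, it measures miscoordination. The following theorem is proved in Appendix 6.6.

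**Theorem 3.** *Let $c^i(x,x')=\langle x,A^ix'\rangle+\beta H(x)$ with $\beta>0$, and let $\sigma>0$ be arbitrary.*

*(i) If $\epsilon<\beta\sigma$, the NE are exactly the profiles in which the teams ignore their observations and unanimously play an NE of $(A^1,A^2)$, mixing by common randomness.*

*(ii) If $\epsilon>\beta\sigma$, every NE is deterministic. The equilibrium action frequencies are exactly the solutions of*
$$p^i_a=\mathbb P\Big(a=\arg\min_{a'}\big\{(A^ip^{-i})_{a'}-\tilde\epsilon\,\theta^i_{a'}\big\}\Big),\qquad\tilde\epsilon=\frac{\epsilon-\beta\sigma}{\sqrt{1+\sigma^2}} .$$

The equations in (ii) describe Harsanyi's game between two individuals with shocks of size $\tilde\epsilon$, that is, a probit quantal response equilibrium [17].

## 5. Conclusion.

Under our assumptions, a payoff shock can replace a team's common randomness only if it is large enough relative to the observation noise. The required ratio is a surface tension. For two actions and concave costs it is nondecreasing in the team size.

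We have not treated the critical ratio itself, non-Gaussian shocks, or dynamic games. When $\kappa_-<\kappa_+$, we bound the influence of common randomness but do not determine whether it vanishes at a finite ratio. Exact purification is proved only in the settings of Section 4.

## 6. Appendix.

The letter $M$ denotes constants that may change from line to line. For every $g:\mathbb R\to K$, the function $\varphi*g$ is Lipschitz with a constant depending only on $K$.

### 6.1 Proof of Lemma 1.

Reflection gives symmetry. A step function $g$ gives finiteness, since $W$ is Lipschitz. Any admissible $\varphi*g$ must pass through a point at a fixed distance from $S$. Its Lipschitz bound then gives positivity.

Let $g$ be admissible, and put $f_R=g(R+\cdot)-s'$. Every weak* limit $f$ of $f_R$ as $R\to\infty$ satisfies $\varphi*f=0$. Gaussian convolution is injective on $L^\infty$, so $f_R\to0$ weak*.

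Replacing $g$ by $s'$ on $(R,\infty)$ increases the cost by at most
$$\mathrm{Lip}(W)\Big(\int_{-\infty}^0\big|\varphi*(f_R\mathbf 1_{(0,\infty)})\big|\,dt+\int_0^\infty\big|\varphi*(f_R\mathbf 1_{(-\infty,0)})\big|\,dt\Big).$$
Both integrands tend to zero pointwise and are bounded by $M\Phi(-|t|)$. Hence the increase tends to zero. The left end is treated in the same way. ∎

### 6.2 Two estimates.

We work in the setting of Theorem 1. Let $\mu_n^{-i}$ be the opponent's state law, and put $G_n(x)=\int C^i(x,x')\mu_n^{-i}(dx')$. These functions are uniformly Lipschitz and converge uniformly to $G$.

Let $\chi:K\to S$ be a Borel nearest-point map. Let $x_{n,s}$ minimize $G_n$ over the closed Voronoi cell of $s$ in $K$. Then $x_{n,s}\to s$. By permutation invariance the minimum value depends only on $Bs$, and we denote it by $\alpha_n(Bs)$. Put
$$W_n(x)=G_n(x)-\alpha_n(B\chi(x)).$$
Then $W_n\ge0$ and $W_n\to W$ uniformly. For large $n$ we also have
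$$W_n(x)\le M|x-x_{n,s}|\qquad(x\in K,\ s\in S).\tag{1}$$
Indeed, this follows from the Lipschitz bound if $\chi(x)=s$, and from boundedness otherwise.

The cost of a policy $\gamma$ against $P_n^{-i}$ is
$$\sigma_n\mathcal E_n(\gamma)+\mathbb E\,\alpha_n\big(B\chi(m_\gamma(\theta))\big)-\epsilon_n\mathcal L(b_\gamma),\tag{2}$$
where
$$\mathcal E_n(\gamma)=\sigma_n^{-1}\mathbb E\,W_n(m_\gamma(\theta)),\qquad\mathcal L(b)=\mathbb E\langle\theta,b(\theta)\rangle .$$

We use standard facts on functions of bounded variation [18, Chapter 3]. Suppose $b:\mathbb R^d\to\mathbb R^d$ is locally BV and takes finitely many values. Then $Db=(b^+-b^-)\otimes\nu\,\mathcal H^{d-1}|_{\mathsf J}$, where $\mathsf J$ is the jump set, $\nu$ its normal, and $b^\pm$ the traces. Put
$$\mathrm{Per}(b)=\int_{\mathsf J}|b^+-b^-|\,\varphi_d\,d\mathcal H^{d-1}.$$
If this is finite, integration by parts using $\theta\varphi_d=-\nabla\varphi_d$ gives
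$$\mathcal L(b)=\int_{\mathsf J}\langle b^+-b^-,\nu\rangle\,\varphi_d\,d\mathcal H^{d-1}\le\mathrm{Per}(b).\tag{3}$$

**Lemma 2.** *For every $\eta>0$ there is $\delta>0$ such that, for all large $n$ and all policies $\gamma$:*

*(a) $\mathcal E_n(\gamma)\ge\kappa_-\mathcal L(b_\gamma)-\eta$;*

*(b) $\mathcal E_n(\gamma)\le\delta$ implies $\mathbb E|b_\gamma(\theta)-\mathbb Eb_\gamma(\theta)|^2\le\eta$.*

*Proof.* It suffices to prove the following claim. If $\mathcal E_n(\gamma_n)$ is bounded along a subsequence, then along a further subsequence $b_{\gamma_n}$ converges a.e. to a finite-valued locally BV function $b$, and
$$\liminf\mathcal E_n(\gamma_n)\ge\kappa_-\mathrm{Per}(b).\tag{4}$$
Both statements then follow by contradiction. For (a), use (3) and the boundedness of $\mathcal L$. For (b), note that $\mathrm{Per}(b)=0$ forces $b$ to be constant.

Fix open balls of equal radius about the points of $S$, with disjoint closures. Outside the concentric balls of half the radius, $W_n$ is bounded below by a positive constant for large $n$.

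*Step 1: compactness.* Write $m_n=m_{\gamma_n}$, so that $|\nabla m_n|\le M/\sigma_n$. Let $\psi$ be a Lipschitz map equal to $s$ on the ball about $s$. Then
$$|\nabla\psi(m_n)|\le M\sigma_n^{-1}W_n(m_n)\quad\text{a.e.}$$
Thus $\psi(m_n)$ is locally bounded in BV. Also $\mathrm{dist}(m_n,S)\to0$ in probability. Along a subsequence, $m_n$ therefore converges a.e. to an $S$-valued locally BV function $m$. Put $b=Bm$.

*Step 2: one dimension.* Let $u_n=\varphi*g_n$ with $g_n:\mathbb R\to K$. Suppose that on a bounded open interval $I$, the functions $u_n(\cdot/\sigma_n)$ converge a.e. to a function with a single jump, from $s$ to $s'$. We show that
$$\liminf\int_{I/\sigma_n}W_n(u_n)\,dt\ge\kappa_-|Bs-Bs'|.\tag{5}$$

Pass to a subsequence attaining the lower limit, which we may assume finite. Call $t\in I/\sigma_n$ *bad* if $u_n(t)$ lies outside the balls. By the Lipschitz bound, each bad point contributes a fixed positive amount to the integral within distance $1/2$ of itself. So the bad points are covered by boundedly many intervals of length $2$.

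After passing to a further subsequence, there are $R$ and points $t_{n,1}<\dots<t_{n,k}$ with the following properties:

- consecutive differences tend to infinity;
- each $\sigma_nt_{n,j}$ converges;
- every bad point is within $R$ of some $t_{n,j}$.

Choose $a<a'$ in $I$, on opposite sides of the jump, where convergence holds and which are not limits of any $\sigma_nt_{n,j}$. Retain only the $t_{n,j}$ in $(a/\sigma_n,a'/\sigma_n)$. On each gap left by their $R$-neighborhoods in this interval, $u_n$ stays in one ball. We may assume that the successive centers $s=s_0,\dots,s_k=s'$ do not depend on $n$, and that $g_n(t_{n,j}+\cdot)$ converges weak* to some $\bar g_j$.

Then $u_n(t_{n,j}+\cdot)\to\varphi*\bar g_j$ pointwise. By Fatou's lemma, the left side of (5) is at least $\sum_j\int W(\varphi*\bar g_j)$. Each $\varphi*\bar g_j$ is Lipschitz and has finite cost. It stays in the closed ball about $s_{j-1}$ for $t<-R$, and in that about $s_j$ for $t>R$. Hence it tends to these centers at $\mp\infty$, and its cost is at least $\kappa_-|Bs_{j-1}-Bs_j|$. The triangle inequality gives (5).

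*Step 3: slicing.* Fix a unit vector $e$ and a point $\xi\perp e$. Integrating first over the component of $z$ orthogonal to $e$ gives
$$m_n(\xi+te)=(\varphi*g_{n,\xi})(t/\sigma_n)$$
for some $K$-valued $g_{n,\xi}$. For almost every $\xi$, the slice of $m$ is a locally finite step function and is the a.e. limit of the slices of $m_n$.

Let $\lambda_n$ be the measure with density $\sigma_n^{-1}W_n(m_n)\varphi_d$. Apply (5) on short intervals around the jumps, and integrate over $\xi$. Fatou's lemma and the slicing theorem for BV functions give, for every open set $O$,
$$\liminf\lambda_n(O)\ge\kappa_-\int_{O\cap\mathsf J}|b^+-b^-|\,|\langle\nu,e\rangle|\,\varphi_d\,d\mathcal H^{d-1}.$$

Let $\lambda$ be a vague limit of $\lambda_n$. Approximating compact sets by open sets from outside shows that $\lambda$ dominates the measure on the right. Hence the density of $\lambda$ with respect to $|b^+-b^-|\varphi_d\mathcal H^{d-1}|_{\mathsf J}$ is at least $\kappa_-|\langle\nu,e\rangle|$ a.e. Taking the supremum over a countable dense set of $e$ gives $\lambda(\mathbb R^d)\ge\kappa_-\mathrm{Per}(b)$. This proves (4). ∎

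**Lemma 3.** *Let $S'\subset S$ consist of at least two points with distinct means, and suppose $\tau(s,s')<\lambda|Bs-Bs'|$ for all distinct $s,s'\in S'$. Let $\ell_s(\theta)=\langle\theta,Bs\rangle+h_s$, and suppose each cell $D_s=\{\ell_s=\max_{s'\in S'}\ell_{s'}\}$ has positive measure. Put $\hat m=s$ on $D_s$. Then there are policies $\gamma_n$ with $m_{\gamma_n}\to\hat m$ a.e. and*
$$\limsup\mathcal E_n(\gamma_n)\le\lambda\,\mathcal L(B\hat m).$$

*Proof.* By Lemma 1, choose profiles $g_{s's}$ from $s'$ to $s$ that are constant on each side of $[-R,R]$ and cost less than $\lambda|Bs-Bs'|$. Arrange that $g_{ss'}(t)=g_{s's}(-t)$. Obtain $g^n_{s's}$ by replacing the two outer values by $x_{n,s'}$ and $x_{n,s}$.

If $s$ and $s'$ have the highest and second highest scores at $y$, set
$$\gamma_n(y)=g^n_{s's}\Big(\frac{\ell_s(y)-\ell_{s'}(y)}{\sigma_n|Bs-Bs'|}\Big),$$
and write $m_n=m_{\gamma_n}$. At points of $D_s$ farther than $R\sigma_n$ from $\partial D_s$, we have $\gamma_n=x_{n,s}$. Hence $m_n\to\hat m$ a.e. Moreover, (1) gives
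$$W_n(m_n(\theta))\le M\,\mathbb P(|z|\ge t-R)\quad\text{if }\theta\in D_s,\ \ \mathrm{dist}(\theta,\partial D_s)=\sigma_nt.\tag{6}$$

Almost every such $\theta$ equals $\xi+\sigma_nt\nu$, where $\xi$ lies in a facet $F=D_s\cap D_{s'}$ and $\nu=(Bs-Bs')/|Bs-Bs'|$.

At almost every $\xi\in F$, only $s$ and $s'$ attain the maximum. Otherwise three scores would agree on a hyperplane. One of them would then be a convex combination of the other two, and its cell would be null. For such $\xi$,
$$m_n(\xi+\sigma_nt\nu)\to(\varphi*g_{s's})(t).$$

Change variables to $(\xi,t)$. Bound (6) and the Gaussian decay of $\varphi_d$ along $F$ justify dominated convergence. Adding the two sides of each facet gives
$$\limsup\mathcal E_n(\gamma_n)\le\sum_{\{s,s'\}}\int_{D_s\cap D_{s'}}\varphi_d\,d\mathcal H^{d-1}\int_{\mathbb R}W(\varphi*g_{s's})\,dt\le\lambda\,\mathrm{Per}(B\hat m).$$
Each jump of $B\hat m$ points in the direction of its normal, so (3) holds with equality. ∎

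### 6.3 Proof of Theorem 1.

Put $\kappa_n=\epsilon_n/\sigma_n$. Let $\bar{\mathcal E}_n$ and $\bar{\mathcal L}_n$ be the averages of $\mathcal E_n(\gamma)$ and $\mathcal L(b_\gamma)$ under $P_n^i$. Let $p_n$ be the law of $\hat b_n=B\chi(m_\gamma(\theta))$. Since $\mu^i$ is supported on $S$, we have $p_n\to p$ and $b_n-\hat b_n\to0$ in $L^2$. By Lemma 2(a),
$$\bar{\mathcal E}_n\ge\kappa_-\bar{\mathcal L}_n-o(1).\tag{7}$$

*Step 1: comparison.* Let $Q_n$ be randomized policies with bounded average $\mathcal E_n$, under which the law of $B\chi(m)$ tends to $p$. The constant policies $x_{n,s}$ have $\mathcal E_n=\mathcal L=0$. Since $p$ is positive on $B(S)$, we can mix $Q_n$ with these constants, giving them total weight $o(1)$, so that this law becomes exactly $p_n$.

Use this mixture as a deviation from $P_n^i$. The terms involving $\alpha_n$ in (2) cancel, and the equilibrium property gives
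$$\bar{\mathcal E}_n-\kappa_n\bar{\mathcal L}_n\le\mathcal E_n(Q_n)-\kappa_n\mathcal L(Q_n)+o(1+\kappa_n),\tag{8}$$
where the terms on the right are averages under $Q_n$.

*Step 2: $\kappa<\kappa_-$.* Take $Q_n$ supported on the constants. By (8) and (7),
$$\bar{\mathcal E}_n\le\kappa_n\bar{\mathcal L}_n+o(1)\le(\kappa_n/\kappa_-)\bar{\mathcal E}_n+o(1).$$
Thus $\bar{\mathcal E}_n\to0$. Markov's inequality and Lemma 2(b) give the limit in (i). The variance of $b_n$ tends to that of $p$, which is positive. Hence $P_n^i$ is not a point mass for large $n$.

*Step 3: $\kappa>\kappa_-$.* Choose a pair $s,s'$ attaining $\kappa_-$, and choose $\lambda\in(\kappa_-,\kappa)$. With probability $q=\min_ap(a)$, let $Q_n$ use the policy of Lemma 3 for this pair with $h=0$. Otherwise let it use constants, with weights that make the limiting law $p$. Divide (8) by $\kappa_n$ and use $\bar{\mathcal E}_n\ge0$ to obtain
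$$\liminf\bar{\mathcal L}_n\ge q\,(1-\lambda/\kappa)\,|Bs-Bs'|\,\varphi(0)>0.$$
Since $\bar{\mathcal L}_n=\mathbb E\langle\theta,b_n-\mathbb E[b_n\mid\gamma]\rangle$, the Cauchy–Schwarz inequality proves the first assertion of (ii).

Next apply Lemma 3 to the cells of $b^*$, with a set $S_0$ attaining $\kappa_+$ and any $\lambda>\kappa_+$. Put $\mathcal L^*=\mathcal L(b^*)$. From (7) and (8),
$$(\kappa_n-\kappa_-)(\mathcal L^*-\bar{\mathcal L}_n)\le(\lambda-\kappa_-)\mathcal L^*+o(1+\kappa_n).$$
Letting $\lambda\downarrow\kappa_+$, we get
$$\limsup(\mathcal L^*-\bar{\mathcal L}_n)\le\Delta:=\mathcal L^*\frac{\kappa_+-\kappa_-}{\kappa-\kappa_-}.$$

Write $\ell_a(\theta)=\langle\theta,a\rangle+h_a$ for the scores defining $b^*$. Because $p_n\to p$,
$$\mathbb E\big[\ell_{b^*(\theta)}(\theta)-\ell_{\hat b_n}(\theta)\big]=\mathcal L^*-\bar{\mathcal L}_n+o(1).$$
The integrand is nonnegative. When $\hat b_n\ne b^*(\theta)$, it is at least the gap between the two highest scores. That gap is at most $u$ with probability at most $Mu$. Therefore
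$$\limsup\mathbb P\big(\hat b_n\ne b^*(\theta)\big)\le\inf_{u>0}\,(Mu+\Delta/u)=2\sqrt{M\Delta}.$$
This completes the proof. ∎

### 6.4 Proof of Theorem 2.

Let $\mathcal W_\ell$ be the set of concave $\ell$-Lipschitz functions on $[0,1]$ that vanish at both ends. The Bernstein operator $w\mapsto w_N$ preserves $\mathcal W_\ell$ and is a contraction in the supremum norm. The functional $T$ is uniformly continuous on $\mathcal W_\ell$ in this norm, because $0\le w(\Phi(t))\le\ell\,\Phi(-|t|)$.

Against any opposing policy, a team's cost is, up to a constant,
$$\mathbb E\big[v\bar u+w(\bar u)-\epsilon\theta\bar u\big],$$
for some $v\in\mathbb R$ and $w\in\mathcal W_\ell$, with $\ell$ depending only on the costs.

*Step 1: reduction to symmetric policies.* Let $N<\infty$. Concavity of $w$ makes the cost submodular in the action profile. Thus deterministic policies satisfy
$$J(\gamma\wedge\gamma')+J(\gamma\vee\gamma')\le J(\gamma)+J(\gamma').$$
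Every policy is a mixture of the deterministic policies $(\mathbf 1\{\gamma_k>r_k\})_k$, with independent uniform $r_k$. A minimizer exists by compactness, and almost all its deterministic components are minimizers.

Deterministic minimizers are closed under $\wedge$, $\vee$ and permutations of the DMs. So if $\gamma$ is one, the symmetric policies with rules $\min_k\gamma_k$ and $\max_k\gamma_k$ are minimizers too. Consequently the minimum is attained by a symmetric policy. If the symmetric minimizer is unique, it is the only minimizer.

*Step 2: reduction to thresholds.* For $N\le\infty$, a symmetric rule $f$ costs $\mathbb E[vm_f+w_N(m_f)-\epsilon\theta m_f]$.

Borell's theorem [14] has the following form [19, Theorem 5.1]. For continuous convex $\Psi$ on $[0,1]$, a half-line maximizes $\mathbb E\Psi(m_f(\theta))$ among indicators $f$ with a given mean $\mathbb Ef(y)$. This extends to $[0,1]$-valued $f$ by weak* approximation.

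Among rules with that mean, the upper half-line also uniquely maximizes
$$\mathbb E[\theta m_f(\theta)]=\mathbb E[yf(y)]/(1+\sigma^2).$$
Hence every symmetric minimizer is $\mathbf 1\{y>t\}$ for some $t\in[-\infty,\infty]$.

*Step 3: the optimal threshold.* Fix $\delta,M_0>0$. Suppose $|v|\le M_0\sigma$ and $T(w_N)\le\kappa-\delta$. We show that, for small $\sigma$, the optimal threshold is unique and satisfies
$$t^*=\frac{v}{\sigma(\kappa-T(w_N))}+O(\sigma).\tag{9}$$
All bounds depend only on $\ell,\kappa,\delta,M_0$.

Let $j(t)$ be the cost of threshold $t$, and let $f_y$ be the density of $y$. Put $\rho=(1+\sigma^2)^{-1/2}$ and $r=\sigma\rho^2t$. Given $y=t$, the variable $(\theta-t)/\sigma$ has law $\mathcal N(-r,\rho^2)$. Differentiation gives
$$j'(t)=f_y(t)\big[\kappa r-v-\Lambda(\rho,r)\big],\qquad\Lambda(\rho,r)=\mathbb E\,w_N'\big(\Phi(\rho z-r)\big).$$
For $\rho\in[1/2,1]$, the derivatives of $\Lambda$ up to order two are bounded in terms of $\ell$, as one sees by differentiating the Gaussian density. Furthermore,
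$$\Lambda(1,0)=\int_0^1w_N'=0,\qquad\partial_r\Lambda(1,0)=-\int\xi\,w_N'(\Phi(\xi))\varphi(\xi)\,d\xi=T(w_N).$$

So, for some fixed $r_0>0$ and small $\sigma$, the bracket has derivative at least $\delta/2$ on $|r|\le r_0$. At $r=0$ it is $O(\sigma)$. It therefore has a unique zero in this interval, of size $O(\sigma)$, and Taylor's formula gives (9) for the corresponding $t^*$.

On $|t|\le t_0:=r_0/(\sigma\rho^2)$, the function $j$ strictly decreases up to $t^*$ and then strictly increases. Since $t^*$ is bounded, $j(t^*\pm1)-j(t^*)\ge\sigma/M$. On the other hand, $\int_{|t|>t_0}|j'|=o(\sigma)$. Hence $t^*$ is the unique global minimizer.

*Step 4: proof of (i).* Define $t_*^i$ by $\Phi(-t^i_*)=p^i$. If the opponent uses threshold $t'$, then, whatever its size,
$$\mathbb E\big|\bar u^{-i}-\mathbf 1\{\theta^{-i}>t'\}\big|=\mathbb P\big(\mathbf 1\{y>t'\}\ne\mathbf 1\{\theta>t'\}\big)\le\sigma .$$
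Team $i$ therefore faces
$$v=V^i(t')+O(\sigma),\qquad\|w-w^i\|_\infty=O\big(\sigma+|t'-t_*^{-i}|\big),$$
where $V^i(t')=\Phi(t')v^i(0)+\Phi(-t')v^i(1)$. By Assumption 2, $V^i$ has a simple zero at $t_*^{-i}$.

Let $I^i=[t^i_*-M_1\sigma,\ t^i_*+M_1\sigma]$. For fixed $M_1$ and small $\sigma$, Steps 1–3 show that team $i$ has a unique best response to each $t'\in I^{-i}$. It is a threshold $\psi^i(t')$, and uniqueness makes $\psi^i$ continuous.

At the two ends of $I^{-i}$,
$$v/\sigma=\pm M_1(V^i)'(t_*^{-i})+O(1)+O(M_1^2\sigma),$$
where the $O(1)$ term does not depend on $M_1$. Choose $M_1$ large and then $\sigma$ small. By (9) and $0<\kappa-T(w_N)\le\kappa$, the two corresponding values of $\psi^i$ lie on opposite sides of $I^i$.

The Poincaré–Miranda theorem now gives a zero of
$$(t^1,t^2)\mapsto\big(\psi^2(t^1)-t^2,\ \psi^1(t^2)-t^1\big)$$
in $I^1\times I^2$. This is the required NE. The constants depend on the team sizes only through a lower bound on $\kappa-\tau^i_{N_i}$. With (iii), this gives the uniformity statement.

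*Step 5: proof of (ii).* Write $w=w^i$ and $N=N_i$. Since $\tau^i_N>0$, we have $N\ge2$ and $w>0$ on $(0,1)$. Thus $S$ consists of the two unanimous profiles $\mathbf 0,\mathbf 1$, and Assumption 1 holds. We claim that
$$\tau(\mathbf 0,\mathbf 1)=T(w_N).\tag{10}$$

A symmetric step function gives the upper bound. For the lower bound, Lemma 1 lets us fix $g$ outside some interval $[-R,R]$. The restricted infimum is attained, by weak* compactness and dominated convergence. The argument of Step 1, with observations $t+z_k$ and Lebesgue measure in $t$, shows that it is attained by a symmetric $g$.

Identify this $g$ with its common component and put $u=\varphi*g$. A half-line maximizes $\mathbb E[zf(z)]$ among $[0,1]$-valued $f$ of given mean, so
$$u'(t)=\mathbb E[zg(t+z)]\le\varphi\big(\Phi^{-1}(u(t))\big).$$
It follows that
$$\int w_N(u)\,dt\ge\int\frac{w_N(u)\,u'}{\varphi(\Phi^{-1}(u))}\,dt=\int_0^1\frac{w_N(x)}{\varphi(\Phi^{-1}(x))}\,dx=T(w_N).$$

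This proves (10), so $\kappa_-=\tau^i_N$. If (ii) failed, there would be NE with $\sigma_n\to0$, state laws tending to $\mu$, and team $i$ independently randomized. This contradicts Theorem 1(i).

*Step 6: proof of (iii).* We have $w_1=0$. The mean of $N+1$ variables is the average of its leave-one-out means, so Jensen's inequality gives $w_N\le w_{N+1}$. Since $w_N\to w$, monotone convergence completes the proof. ∎

### 6.5 Proofs of Corollaries 1 and 2.

For $w(x)=x(1-x)$, we have $w_N=(1-1/N)w$. Also $T(w)=\frac12\mathbb E|z-z'|=1/\sqrt\pi$, where $z,z'$ are independent standard Gaussians.

In Example 1 this gives $\tau^i_N=\beta(1-1/N)/\sqrt\pi$. Corollary 2 follows from Theorem 2, compactness of the state laws, and uniqueness of the unperturbed NE for $N\ge2$.

In Corollary 1,
$$W(x)=\langle v,Bx\rangle+\frac\beta2\sum_a\mathbb E_x\big[\bar u_a(1-\bar u_a)\big],$$
where $v\ge0$ vanishes exactly at the pure best responses. Hence $S$ consists of the unanimous best responses. This gives the description of the equilibria and Assumption 1.

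In a transition between actions $a$ and $a'$, the corresponding two coordinates of $g$ are admissible binary profiles. By (10), each contributes at least $\frac\beta2(1-1/N)/\sqrt\pi$. The step function attains the sum of these bounds. Dividing by $|e_a-e_{a'}|=\sqrt2$ gives the formula. ∎

### 6.6 Proof of Theorem 3.

For any policy $\gamma$, with $m=m_\gamma$, the definition of $H$ gives
$$\sigma\,\mathrm{div}\,m(\theta)=\int\langle z,\gamma(\theta+\sigma z)\rangle\varphi_d(z)\,dz\le H(m(\theta)).$$
Equality holds for every policy of the form $\gamma(y)=e_{\arg\max_a(y_a+h_a)}$. Indeed, such a rule maximizes $\langle z+(\theta+h)/\sigma,\cdot\rangle$ pointwise, so it maximizes the correlation with $z$ among rules with the same mean.

Taking expectations and integrating by parts gives
$$\sigma\mathcal L(m)\le\mathbb EH(m(\theta)),\tag{11}$$
with equality for those policies. Put $v=A^ip^{-i}$, where $p^{-i}$ is the opponent's expected mean action. The cost of $\gamma$ is
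$$J=\langle v,\mathbb Em\rangle+\beta\,\mathbb EH(m)-\epsilon\mathcal L(m).$$

If $\epsilon<\beta\sigma$, then (11) gives
$$J\ge\langle v,\mathbb Em\rangle+(\beta-\epsilon/\sigma)\mathbb EH(m)\ge\min_av_a .$$
Constant pure best responses attain this bound. Conversely, equality forces $m(\theta)$ to be a vertex for almost every $\theta$. Since the Gaussian density is positive, $\gamma$ is then a.e. a single vertex, which must minimize $v$. This proves (i).

If $\epsilon>\beta\sigma$, then (11) and $\mathbb E[\theta\mid y]=y/(1+\sigma^2)$ give
$$J\ge\mathbb E\Big\langle v-\frac{\epsilon-\beta\sigma}{1+\sigma^2}\,y,\ \gamma(y)\Big\rangle .$$
The right side has an a.e. unique minimizer, obtained by pointwise minimization. This minimizer is one of the policies giving equality in (11), so it is the unique best response. Since $y/\sqrt{1+\sigma^2}$ is standard Gaussian, its action frequencies are those stated in (ii). ∎
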